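# Sharp bounds and point identification of principal causal effects under the same sign assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a continuous intermediate variable, principal causal effects are usually identified through principal ignorability. Wu and Antonelli proposed instead that the two potential intermediates act on the outcome mean with the same sign, and derived the consequences in a Gaussian linear model. We show that when the potential intermediates are positively dependent, this assumption also controls the size of a violation of principal ignorability. First, for a known, totally positive distribution of principal strata and a smooth observed distribution, we give closed-form sharp bounds on the effect in each stratum. They need no outcome model, and they extend to the nonparametric dominant observed effect assumption. Second, suppose the outcome has additive independent errors, with a common unknown law whose characteristic function vanishes on no interval. For a known distribution of strata, the effects are then point identified almost everywhere as soon as the observed regression has a plateau anywhere. Under a Gaussian copula, a bounded regression suffices. Third, in that additive model with a Gaussian copula, bounded intermediates and outcome surfaces continuous up to the boundary, we characterize exactly when the unknown positive correlation between the potential intermediates is identified. Strictly increasing surfaces suffice.

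## 1 Introduction

Principal stratification (Frangakis and Rubin, 2002) defines causal effects within groups of units that share both potential values of a post-treatment variable. When that variable is continuous, as with partial compliance or a surrogate endpoint, each observed value is compatible with a continuum of strata. Two objects are then missing: the dependence between the potential intermediates, and the way the outcome varies with the one that was not observed.

Nonparametric analyses typically fix the first with a known copula and remove the second with principal ignorability (Lu, Jiang and Ding, 2023; Zhang and Yang, 2024). Jiang and Ding (2021) replace principal ignorability with conditions on an auxiliary variable, still taking the distribution of strata as given. For binary intermediates there are trimming bounds (Zhang and Rubin, 2003; Lee, 2009) and recent sharp sensitivity bounds (Chen, Harhay and Li, 2026; Park, Lu and Yang, 2026). Trimming does not help with a single continuous stratum, which has probability zero within its observed cell.

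A different tradition models the outcome and the strata jointly (Jin and Rubin, 2008; Bartolucci and Grilli, 2011; Schwartz, Li and Mealli, 2011). Wu and Antonelli (2024) showed that even a Gaussian linear version of this approach is only partially identified. They also showed that the correlation $\rho$ between the potential intermediates can be learned if the outcome model is known and principal ignorability fails. To narrow their identification regions, they introduced the *same sign* and *dominant observed effect* assumptions. They left open what the regions are in nonparametric models, and whether constraints on a nonparametric outcome model can identify $\rho$.

This article answers both questions for positively dependent strata. The starting point is that units with a larger observed intermediate tend to have a larger unobserved one. If both raise the outcome mean, their contributions to the observed regression cannot cancel. The observed slope therefore limits the effect of the unobserved intermediate. We draw three consequences.

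1. For a known, totally positive distribution of strata and under smoothness conditions, we obtain the sharp nonparametric region for the effect in each stratum. We do so under the same sign assumption alone and together with the dominant observed effect assumption (Theorem 1 and Corollary 1).
2. Suppose the errors are additive and independent, with a common unknown law whose characteristic function vanishes on no interval. For a known distribution of strata, the ambiguity in the whole effect surface is bounded by a multiple of the smallest observed slope, measured relative to the dependence between the intermediates. One plateau, in one arm and one covariate subgroup, gives point identification (Theorem 2).
3. In the same additive model, take a Gaussian copula with unknown $\rho>0$. If there is a plateau, the data restrict $\rho$ exactly when principal ignorability fails (Theorem 3). Among outcome surfaces continuous up to the boundary, $\rho$ is point identified exactly when the failure persists at an extreme value of the observed intermediate (Theorem 4).

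None of these results uses an auxiliary variable or a parametric form for the outcome mean. Section 6 gives two consequences for inference, and all proofs are in Appendix A.

## 2 Notation and related work

### 2.1 Notation and estimands

Let $X$ be covariates, $T$ a binary treatment, and $S(t)$ and $Y(t)$ the potential intermediate and outcome, with $E|Y(t)|<\infty$. We observe $X$, $T$, $S=S(T)$ and $Y=Y(T)$. The principal stratum is $U=(S(0),S(1))$. Throughout, $U$ given $X=x$ has a positive density $f(u\mid x)$ on a fixed product of two open intervals. We call this conditional law the *strata distribution*. All functions are jointly measurable, and the following assumption is always in force.

**Assumption 1** (Ignorability and Positivity). $T$ is independent of $(U,Y(0),Y(1))$ given $X$, and $0<P(T=1\mid X)<1$.

Within arm $t$ we write $V=S(1-t)$ for the unobserved intermediate. The outcome surface and the observed regression are
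$$
\mu_t(s,v,x)=E\{Y(t)\mid S(t)=s,\,V=v,\,X=x\},\qquad r_t(s,x)=E(Y\mid T=t,\,S=s,\,X=x).
$$
Primes denote derivatives in $s$. For $u=(s_0,s_1)$, the principal causal effects are
$$
PCE(u,x)=\mu_1(s_1,s_0,x)-\mu_0(s_0,s_1,x),\qquad PCE(u)=E\{\omega(X)\,PCE(u,X)\},
$$
where $\omega(x)=f(u\mid x)/Ef(u\mid X)$ and the denominator is assumed finite. Principal ignorability states that $\mu_t=r_t$ almost surely.

A *model* is a joint law of all the variables, together with versions of $\mu_0$ and $\mu_1$. It is *compatible* if it reproduces the observed distribution. The *sharp region* of a quantity is its set of values over the compatible models that satisfy the stated assumptions.

### 2.2 The same sign and dominant observed effect assumptions

We use the same sign assumption of Wu and Antonelli (2024) with weak inequalities and a constant sign. The sign is taken to be positive, after replacing $Y$ by $-Y$ if necessary.

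**Assumption 2** (Same Sign). For each $t$ and $x$, $\mu_t(s,v,x)$ is nondecreasing in $s$ and in $v$.

Their second assumption bounds the nonparametric partial $R^2$ of the unobserved intermediate by that of the observed one. Suppose that $EY(t)^2<\infty$, and put $e_t=E\operatorname{Var}\{Y(t)\mid S(t),X\}$ and $\bar e_t=E\operatorname{Var}\{Y(t)\mid X\}>0$. Both are identified. Arm by arm, the assumption reads as follows.

**Assumption 3** (Dominant Observed Effect). $E\operatorname{Var}\{\mu_t\mid S(t),X\}\le B_t$ for $t=0,1$, where $B_t=e_t(1-e_t/\bar e_t)$.

### 2.3 Related identification arguments

Recovering $\mu_t$ from $r_t$ is a problem of short and long regressions (Cross and Manski, 2002). The closest work to Section 3 is that of Elzayn et al. (2025) on two-group ecological inference, where sign restrictions bound a gap between groups by a slope on the group share. We also use the trimming bound of Horowitz and Manski (1995), and we intersect bounds along a monotone direction as in Manski and Pepper (2000). The new steps are the reduction of a continuum of strata to two groups and the construction of a least-violating surface, which gives sharpness.

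Section 4 uses the cross-relation of multichannel blind deconvolution (Xu et al., 1995). Deconvolution followed by monotone inversion appears in the panel data model of Evdokimov (2010); see also Matzkin (2003). Bang et al. (2023) study two inputs that are never observed together, but require both to be monotone functions of one shock, which here would mean $\rho=1$. Section 5 involves the regression dependence ordering of Yanagimoto and Okamoto (1969) and identification at infinity (Chamberlain, 1986).

## 3 Partial identification without an outcome model

### 3.1 Sharp bounds on the outcome surface

In this section the outcome may be discrete or continuous, and bounded or unbounded.

**Assumption 4** (Total Positivity and Smoothness). The strata distribution is known. For each $t$ and $x$:

1. The conditional density of $V$ is totally positive: $f(v\mid\tilde s,x)/f(v\mid s,x)$ is nondecreasing in $v$ whenever $s<\tilde s$.
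2. For each $v$, $P\{V>v\mid S(t)=s,X=x\}$ has a positive continuous derivative in $s$.
3. The regression $r_t(\cdot,x)$ is continuously differentiable. The quantile function $Q_s$ of $Y$ given $(T,S,X)=(t,s,x)$ is continuous in $s$ as an element of $L^1(0,1)$.

The first two conditions hold for a Gaussian copula with $0<\rho<1$ and positive continuous marginal densities. Assumptions 2 and 4 force $r_t(\cdot,x)$ to be nondecreasing, and we suppose in this section that the observed distribution has this property.

Fix a stratum $u$, an arm $t$ and a value $x$, and drop $t$ and $x$ from the notation. Put $(s^*,v^*)=(s_t,s_{1-t})$. Split the units with $S=s$ according to whether $V>v^*$, and define
$$
p(s)=P(V>v^*\mid S=s),\qquad q(s)=1-p(s),
$$
$$
\Lambda(s)=\frac1{p(s)}\int_{q(s)}^1Q_s(a)\,da-\frac1{q(s)}\int_0^{q(s)}Q_s(a)\,da,\qquad g(s)=\min\left\{\frac{r'(s)}{p'(s)},\ \Lambda(s)\right\}.
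$$
Both terms in $g(s)$ limit the gap between the outcome means of the two groups. The first comes from the observed slope and the second from trimming. Write $r^*,p^*,q^*$ for the values at $s^*$, and set
$$
L=\min\left\{\inf_{s\ge s^*}\frac{r(s)-r^*+q(s)g(s)}{q^*},\ \ \inf_{s\le s^*}\frac{r^*-r(s)+p(s)g(s)}{p^*}\right\}.\tag{1}
$$
Then $0\le L\le g(s^*)<\infty$. Finally, for $d\ge0$ define
$$
N_d(s)=\begin{cases}\{r^*+q^*d-r(s)\}_+/q(s),&s\ge s^*,\\[2pt] \{r(s)-r^*+p^*d\}_+/p(s),&s\le s^*.\end{cases}\tag{2}
$$
We restore the subscript $t$ when both arms are involved.

**Theorem 1.** *Suppose that Assumption 4 holds. Fix $u$, and let $\delta_0,\delta_1$ be measurable functions of $x$.*

*(a) There is a compatible model satisfying Assumption 2 with*
$$
\mu_t(s_t,s_{1-t},X)=r_t(s_t,X)+\delta_t(X)\quad\text{almost surely},\qquad t=0,1,
$$
*if and only if $-p_t^*L_t\le\delta_t\le q_t^*L_t$ almost surely for $t=0,1$.*

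*(b) When such models exist, one of them minimizes $\operatorname{Var}\{\mu_t\mid S(t)=s,X=x\}$ simultaneously in both arms and at almost every $(s,x)$. The minimum is $p(s)q(s)N_d(s)^2$, where $d=\max(\delta_t/q_t^*,\,-\delta_t/p_t^*)$.*

A violation of principal ignorability at one stratum cannot stay local. Monotonicity forces a gap of at least $N_d(s)$ at every other value $s$ of the observed intermediate. The theorem says that the data permit the violation exactly when this forced gap never exceeds $g$.

The extremal surfaces jump at $v^*$. This is not essential: for fixed $t$ and $x$ and almost every $u$, continuous surfaces come arbitrarily close to both endpoints (Appendix A.2).

### 3.2 Sharp regions for principal causal effects

Let $\theta(u)=E[\omega(X)\{r_1(s_1,X)-r_0(s_0,X)\}]$ be the value of $PCE(u)$ under principal ignorability. Define the variance forced by a gap $d$ as
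$$
K_t(d,x)=E\{p(S)q(S)N_d(S)^2\mid T=t,X=x\}.
$$

**Corollary 1.** *Suppose that Assumption 4 holds and $E\{\omega(|r_t^*|+L_t)\}<\infty$ for $t=0,1$. Under Assumption 2, the sharp region of $PCE(u)$ is*
$$
\Big[\theta(u)-E\{\omega(p_1^*L_1+q_0^*L_0)\},\ \ \theta(u)+E\{\omega(q_1^*L_1+p_0^*L_0)\}\Big].\tag{3}
$$
*Under Assumptions 2 and 3 it is $\{\theta(u)+j_1-j_0:j_t\in J_t\}$, where $J_t$ is the interval*
$$
J_t=\Big\{E(\omega\delta):\ -p_t^*L_t\le\delta(X)\le q_t^*L_t,\ \ EK_t\big(\max\{\delta/q_t^*,-\delta/p_t^*\},X\big)\le B_t\Big\}.
$$
*Without covariates, the latter region is (3) with $L_t$ replaced by the largest $d\le L_t$ such that $K_t(d)\le B_t$.*

The function $K_t$ is convex in $d$, so each endpoint of $J_t$ is the value of a convex program with one integral constraint. If the strata distribution is only known to lie in a family satisfying Assumption 4, the sharp region is the union of these regions over the family.

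### 3.3 Comparison with the linear model

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. From now on, write
$$
\kappa=\rho/\sqrt{1-\rho^2}.
$$

**Proposition 1.** *Suppose there are no covariates, $U$ is standard bivariate normal with known $\rho\in(0,1)$, and $Y\mid T=t,S=s\sim N(\alpha+\beta s,\tau^2)$ with $\beta\ge0$. Put $z=(v^*-\rho s^*)/\sqrt{1-\rho^2}$ and $\bar\gamma=\min(\beta/\kappa,\tau)$.*

*Linear models for arm $t$ with normal errors that satisfy Assumption 2 give exactly the values $\mu_t(s^*,v^*)=r^*+\gamma z$, $0\le\gamma\le\bar\gamma$. Each endpoint of the nonparametric interval $[r^*-p^*L,\ r^*+q^*L]$ is within $\sqrt{\pi/2}\,\bar\gamma$ of the corresponding endpoint of this segment.*

The cost of dropping the outcome model is therefore bounded uniformly over strata.

The restriction $\gamma\le\beta/\kappa$ matters in the linear model too. It keeps the coefficient of the observed intermediate nonnegative, and it is not used in Proposition 2 of Wu and Antonelli (2024). In their first simulation design, that proposition confines the coefficient of $S(1)$ in the control arm to $[0,84.7]$. The restriction reduces this to $[0,15.3]$.

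## 4 Point identification under additive errors

### 4.1 One plateau identifies the whole surface

The nonparametric model of Wu and Antonelli (2024) adds independent normal errors to unrestricted surfaces. We keep the additive structure and leave the error law unspecified.

**Assumption 5** (Additive Errors). $Y(t)=\mu_t\{S(t),S(1-t),X\}+\epsilon_t$, where $\epsilon_t$ is independent of $(U,X)$. The two errors have the same unknown law $\nu$, which has mean zero and a characteristic function that vanishes on no interval.

Total positivity is no longer needed. We require only a lower bound on the dependence between the intermediates.

**Assumption 6** (Positive Dependence). For known functions $k_t>0$ and all $s,v,x$, the following derivative exists and satisfies
$$
\frac{\partial}{\partial s}\operatorname{logit}P\{V>v\mid S(t)=s,X=x\}\ge k_t(s,x).
$$

Under Assumptions 2 and 6, $r_t(\cdot,x)$ has a nondecreasing version, which is differentiable almost everywhere. The smallest relative slope,
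$$
\Delta=\min_{t=0,1}\ \operatorname*{ess\,inf}_{s,x}\ \frac{r_t'(s,x)}{k_t(s,x)},
$$
is therefore identified. For $w=(t,s,x)$, let $G_w$ be the law of $\mu_t(s,V,x)$ given $S(t)=s$ and $X=x$. Principal ignorability says that almost every $G_w$ is a point mass. Let $W_1$ denote the Wasserstein distance of order one.

**Theorem 2.** *Consider two compatible models satisfying Assumptions 2, 5 and 6, and mark the second with tildes.*

*(a) Even if their strata distributions differ, $W_1(\nu,\tilde\nu)\le4\Delta$ and $W_1(G_w,\tilde G_w)\le4\Delta$ for almost every $w$.*

*(b) If their strata distributions agree, then $E\{|\mu_t-\tilde\mu_t|\mid S(t),X\}\le4\Delta$ almost surely, and*
$$
E\big|PCE(U,X)-\widetilde{PCE}(U,X)\big|\le8\Delta .
$$

*In particular, if $\Delta=0$, then $\nu$ and the laws $G_w$ are identified without knowledge of the copula. If the strata distribution is also known, the principal causal effects are identified almost everywhere.*

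Where the observed regression is flat, the unobserved intermediate can have no effect, so the outcome there reveals the error law. Additivity carries this information to every other value of $(t,s,x)$. When $\Delta=0$, the observed distribution thus determines whether principal ignorability holds, and whether Assumption 3 holds.

Now suppose that the copula of $U$ given $X$ is Gaussian with correlation $\rho\in(0,1)$. Whenever the copula is Gaussian, we express each intermediate as the normal score $\Phi^{-1}[F_t\{S(t)\mid X\}]$, where $F_t$ is its identified conditional distribution function. This change of scale preserves Assumption 2. Assumption 6 then holds with $k_t=\sqrt{8/\pi}\,\kappa$, so that
$$
4\Delta=\frac{\sqrt{2\pi}}{\kappa}\,\min_t\operatorname*{ess\,inf}_{s,x}r_t'(s,x).\tag{4}
$$
We say that the regression has a *plateau* if the minimum in (4) is zero. A nondecreasing function on the real line that is bounded on one side cannot have a slope bounded away from zero. Hence there is a plateau whenever $r_t(\cdot,x)$ is bounded above or below, in one arm and for a set of $x$ of positive probability.

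### 4.2 Failure of identification when the surfaces are uniformly steep

The next result shows that the condition $\Delta=0$ cannot simply be dropped, even with normal errors.

**Proposition 2.** *Suppose that Assumptions 2 and 5 hold with $\nu=N(0,\sigma^2)$ and a Gaussian copula with known $\rho\in(0,1)$. Suppose also that, for some $c>0$, $\mu_t(s,v,x)-cs$ is nondecreasing in $s$ for all $t,v,x$. For every $\gamma\in(0,\sigma)$ with $\gamma\le c/\kappa$, there is a compatible model satisfying Assumptions 2 and 5 that has the same strata distribution, error law $N(0,\sigma^2-\gamma^2)$ and different principal causal effects.*

This covers the Gaussian linear model with positive coefficients on the observed intermediates. That model has no plateau, so its partial identification under Assumption 2 does not carry over to bounded surfaces.

The bound of Theorem 2 also has the right order. If $\mu_t=cs$ and $\sigma>c/\kappa$, the choice $\gamma=c/\kappa$ gives $E|\mu_t-\tilde\mu_t|=\sqrt{2/\pi}\,c/\kappa=4\Delta/\pi$.

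## 5 Identifying $\rho$ with an unknown outcome surface

Let $\mathcal M$ be the class of models that satisfy Assumptions 2 and 5 and in which $U$ given $X$ has a Gaussian copula with some $\rho\in(0,1)$ not depending on $X$. The surfaces, the error law and $\rho$ are all unknown. We also write $G_w(y)$ for the distribution function of $G_w$.

### 5.1 The sharp region for the association parameter

If the regression has a plateau, Theorem 2 identifies $G_w$ within $\mathcal M$. Let $\bar\kappa$ be the supremum of the numbers $a$ such that
$$
s\mapsto as+\Phi^{-1}\{G_{t,s,x}(y)\}\quad\text{is nonincreasing for all }t,y\text{ and almost every }x.\tag{5}
$$
Infinite values are allowed in (5), and we use a version of $G$ generated by any compatible model in $\mathcal M$. Put $\bar\rho=\bar\kappa/\sqrt{1+\bar\kappa^2}$, with $\bar\rho=1$ if $\bar\kappa=\infty$.

**Theorem 3.** *Suppose that the true model is in $\mathcal M$ and the regression has a plateau. The sharp region of $\rho$ in $\mathcal M$ is $(0,\bar\rho]\cap(0,1)$. Each $\rho$ in this region determines the surfaces almost everywhere, through*
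$$
\mu_t(s,v,x)=G_{t,s,x}^{-1}\left\{\Phi\left(\frac{v-\rho s}{\sqrt{1-\rho^2}}\right)\right\}.\tag{6}
$$
*Moreover, $\bar\rho<1$ if and only if principal ignorability fails.*

Although the model is infinite dimensional, the remaining ambiguity is a single curve indexed by $\rho$.

### 5.2 A necessary and sufficient condition for point identification

Let $\mathcal M_c\subset\mathcal M$ consist of the models in which each $\mu_t(\cdot,\cdot,x)$ extends to a real-valued continuous function on $[-\infty,\infty]^2$. For bounded intermediates, such as the fraction of a dose taken, this says only that the surface is continuous on the closed rectangle of strata, on the original scale. The regressions are then bounded in $s$, so there is always a plateau.

We say that principal ignorability *fails at the boundary* if, for some $t$ and a set of $x$ of positive probability, at least one of the functions $\mu_t(\infty,\cdot,x)$ and $\mu_t(-\infty,\cdot,x)$ is not constant.

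**Theorem 4.** *Suppose that the true model is in $\mathcal M_c$. Then $\rho$ is identified in $\mathcal M_c$ if and only if principal ignorability fails at the boundary. In that case $\nu$ is identified, and so are $\mu_0$, $\mu_1$ and $PCE(u,x)$, at every stratum and for almost every $x$. For any $y$ with $\mu_t(\infty,-\infty,x)<y<\mu_t(\infty,\infty,x)$,*
$$
\frac{\rho}{\sqrt{1-\rho^2}}=-\lim_{s\to\infty}\frac{\Phi^{-1}\{G_{t,s,x}(y)\}}{s},\tag{7}
$$
*and the analogous formula holds as $s\to-\infty$.*

The condition holds if one surface is strictly increasing in the unobserved intermediate on the closed rectangle. Theorem 1 of Wu and Antonelli (2024) also learns $\rho$ from a failure of principal ignorability, but it requires a linear outcome model with every parameter known. Here the surfaces and the error law are learned along with $\rho$, and no covariates are needed.

## 6 Consequences for inference

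In this section there are no covariates, and the data are $n$ independent copies of $(T,S,Y)$.

### 6.1 A confidence band for the sharp bounds

Formula (1) involves a derivative, but valid inference does not require estimating one. Suppose that $Y\in[0,1]$ and the copula is known. Let $n_t$ be the size of arm $t$, and put
$$
\varepsilon_t=\big[32\log\{16(n_t+1)^2/\alpha\}/n_t\big]^{1/2}.
$$
Consider the models with this copula and outcomes in $[0,1]$ that satisfy Assumption 2, and whose distribution function of $(S,Y)$ in each arm $t$ is uniformly within $\varepsilon_t$ of the empirical one. Let $C_n(u)$ be the set of their values of $PCE(u)$.

**Proposition 3.** *Suppose that Assumptions 2 and 4 hold, and condition on the treatments. On an event of probability at least $1-\alpha$, $C_n(u)$ contains the region (3) for all $u$ simultaneously. For almost every $u$, the Hausdorff distance between the two sets is bounded on this event by a deterministic quantity that tends to zero as $n_0,n_1\to\infty$.*

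### 6.2 Posterior consistency

Let the intermediates have support $[0,1]$, and let $P(T=1)$ be known. Write $\vartheta=(\rho,\mu_0,\mu_1,\nu,F_0,F_1)$. Give the surfaces the uniform topology on $[0,1]^2$ and the distributions the weak topology.

**Corollary 2.** *Let the prior be supported on a compact set of parameters in $\mathcal M_c$ whose observed laws have densities. Suppose that the true parameter lies in this set, that every Kullback–Leibler neighborhood of its observed law has positive prior probability, and that principal ignorability fails at the boundary. Then the posterior is almost surely consistent for $\rho$, and for $PCE(\cdot)$ in the uniform norm.*

## 7 Discussion

With positively dependent strata, the same sign assumption ties the size of a violation of principal ignorability to the observed slope. This gives explicit sharp bounds without an outcome model. With additive errors it can give point identification, including that of $\rho$. The assumption is therefore stronger than it may appear, and it deserves the scrutiny given to other identifying assumptions.

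The results have several limitations. The regions in Section 3 are sharp one stratum at a time, so their averages over sets of strata are valid but need not be sharp. Our support condition excludes the restriction $S(1)\ge S(0)$. Sections 4 and 5 rely on errors that are independent of the strata and covariates, and Theorem 4 also relies on the tails of the Gaussian copula. We have not derived convergence rates, and deconvolution and the limit in (7) suggest that they may be slow. Optimal rates, and an efficient way to compute the band of Section 6.1, remain open.

## Appendix A: Proofs

### A.1 Preliminaries

Within an arm we fix $x$ outside a null set and suppress $(t,x)$. Under Assumption 4 or 6, $V$ is stochastically increasing in $S$. Under Assumption 2, $E\{\mu(s,V)_+\mid S=s\}$ is then nondecreasing in $s$, and the corresponding mean of the negative part is nonincreasing. Both are finite for almost every $s$, and hence for every $s$. Thus
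$$
r(s)=E\{\mu(s,V)\mid S=s\}\tag{8}
$$
defines a finite nondecreasing version of the regression. If a continuous version exists, the two agree everywhere.

We also use the fact that a function on an open rectangle that is nondecreasing in both arguments is continuous almost everywhere. It has countably many discontinuities along each line of slope one. By monotonicity, continuity along that line at a point implies continuity at the point.

### A.2 Proofs for Section 3

**Proof of Theorem 1.** *Necessity.* Take a compatible model satisfying Assumption 2, and put
$$
h(s)=E\{\mu(s,V)\mid S=s,V>v^*\},\qquad \ell(s)=E\{\mu(s,V)\mid S=s,V\le v^*\},\qquad N=h-\ell .
$$
The likelihood ratio ordering is preserved by restriction to an interval. Both conditional laws of $V$ therefore increase stochastically with $s$, and $h$ and $\ell$ are nondecreasing. Monotonicity in $v$ and (8) give
$$
\ell(s)\le\mu(s,v^*)\le h(s),\qquad h=r+qN,\qquad \ell=r-pN.\tag{9}
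$$

For $\tilde s>s$,
$$
r(\tilde s)\ge p(\tilde s)h(s)+q(\tilde s)\ell(s)=r(s)+\{p(\tilde s)-p(s)\}N(s).
$$
Letting $\tilde s\downarrow s$ shows that $N\le r'/p'$.

For almost every $s$, $h(s)$ is the mean of $Y$ over an event of conditional probability $p(s)$. Hence $h\le p^{-1}\int_q^1Q_s=r+q\Lambda$. The right side is continuous and $h$ is nondecreasing, so the inequality holds for every $s$. We conclude that $0\le N\le g$ everywhere.

Suppose that $\mu(s^*,v^*)=r^*+\delta$, and let $d=\max(\delta/q^*,-\delta/p^*)$. By (9), $N(s^*)\ge d$. It follows that $h(s)\ge r^*+q^*d$ for $s\ge s^*$, and $\ell(s)\le r^*-p^*d$ for $s\le s^*$. Using (9) again,
$$
N_d(s)\le N(s)\le g(s)\quad\text{for all }s.\tag{10}
$$
Because $g\ge0$, comparison of (1) and (2) shows that $N_d\le g$ everywhere if and only if $d\le L$. This proves necessity. The variance of $\mu(s,V)$ is at least its variance between the two groups, so (10) also gives
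$$
\operatorname{Var}\{\mu(s,V)\mid S=s\}\ge pqN^2\ge pqN_d^2.\tag{11}
$$

*Construction of the surface.* Let $0\le d\le L$, so that $N_d\le g$. Put $h_d=r+qN_d$ and $\ell_d=r-pN_d$. Both are continuous, and we check that both are nondecreasing. Let $M=r^*+q^*d$ and $m=r^*-p^*d$.

For $s\ge s^*$, we have $h_d=\max(r,M)$. Where $r\ge M$, we have $\ell_d=r$. On the interval where $r<M$,
$$
\ell_d=M-\frac{M-r}{q},\qquad \ell_d'=\frac{r'-p'N_d}{q}\ge0 .
$$
For $s\le s^*$, we have $\ell_d=\min(r,m)$. Where $r\le m$, we have $h_d=r$. On the interval where $r>m$,
$$
h_d=m+\frac{r-m}{p},\qquad h_d'=\frac{r'-p'N_d}{p}\ge0 .
$$

Given $\delta\in[-p^*L,q^*L]$, take $d=\max(\delta/q^*,-\delta/p^*)$. Set $\mu(s,v)=h_d(s)$ for $v>v^*$ and $\mu(s,v)=\ell_d(s)$ for $v<v^*$. On the line $v=v^*$, use $h_d$ if $\delta\ge0$ and $\ell_d$ otherwise. This surface satisfies Assumption 2, takes the value $r^*+\delta$ at $(s^*,v^*)$, and attains the lower bound in (11).

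*Construction of the law.* Given $S=s$, draw $R$ uniformly on $(0,1)$ and set $Y=Q_s(R)$. Let $\lambda=N_d(s)/\Lambda(s)\in[0,1]$, with $0/0=0$. With probability $\lambda$, independently of $R$, set $A=1\{R>q(s)\}$. Otherwise draw $A$ independently with $P(A=1)=p(s)$. Then $P(A=1)=p(s)$ and
$$
E(Y\mid A=1)=r+\lambda q\Lambda=h_d,\qquad E(Y\mid A=0)=\ell_d .
$$
Given $(A,Y)$, draw $V$ from $f(\cdot\mid s)$ restricted to $\{v>v^*\}$ if $A=1$, and to its complement if $A=0$. The pairs $(S,V)$ and $(S,Y)$ have their prescribed laws, and $E(Y\mid S,V)=\mu(S,V)$.

The construction is measurable in $x$. It gives a conditional law of $Y(t)$ given $(U,X)$ for each arm. Take $Y(0)$ and $Y(1)$ independent given $(U,X)$, and draw $T$ independently from its observed law given $X$. The resulting model is compatible, which proves (a) and (b). ∎

**Approximation by continuous surfaces.** For fixed $(t,x)$, the upper endpoint $\bar\mu(s^*,v^*)=r^*+q^*L$ is the pointwise supremum of all compatible nondecreasing surfaces. It is therefore nondecreasing, locally bounded and continuous almost everywhere. The same holds for the lower endpoint.

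At a continuity point of $\bar\mu$, mix the conditional laws of $Y$ that are extremal for the targets $(s^*,v)$, with $v$ uniform on $(v^*-\eta,v^*)$. The mixture is compatible and its surface is nondecreasing. Each component is continuous off one line and lies between the two endpoint functions, so the mixed surface is continuous by dominated convergence. Its value at $(s^*,v^*)$ is at least $\bar\mu(s^*,v^*-\eta)$, which tends to $\bar\mu(s^*,v^*)$ as $\eta\downarrow0$. The lower endpoint is treated symmetrically. ∎

**Proof of Corollary 1.** The infima in (1) are of continuous functions, so $L_t$ is measurable in $x$. We have $PCE(u)=\theta(u)+E(\omega\delta_1)-E(\omega\delta_0)$, and Theorem 1(a) gives (3). By Theorem 1(b), a feasible pair $(\delta_0,\delta_1)$ can be realized under Assumption 3 exactly when the constraints defining $J_0$ and $J_1$ hold.

The function $d\mapsto N_d(s)$ is nonnegative, nondecreasing and convex. These constraints are therefore convex in $\delta$, and $J_t$ is an interval. Finally, $K_t(0)=0$ and $K_t$ is left continuous by monotone convergence, so the largest $d$ in the last assertion exists. ∎

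**Proof of Proposition 1.** A linear surface with the observed regression has the form $\alpha+\beta s+\gamma(v-\rho s)/\sqrt{1-\rho^2}$, with error variance $\tau^2-\gamma^2\ge0$. Assumption 2 is equivalent to $0\le\gamma\le\beta/\kappa$. This proves the first claim, and the resulting segment lies in the nonparametric interval.

Put $\xi=(\rho s-v^*)/\sqrt{1-\rho^2}$ and $H(a)=\phi(a)/\Phi(-a)$. Then $p=\Phi(\xi)$, $p'=\kappa\phi(\xi)$ and $q\Lambda=\tau H(-\xi)$. By (1),
$$
q^*L\le\inf_{\xi\ge-z}\left[\frac\beta\kappa(\xi+z)+\min\left\{\frac{\beta}{\kappa H(\xi)},\ \tau H(-\xi)\right\}\right].
$$
The normal hazard satisfies $H(0)=\sqrt{2/\pi}$ and $0<H'<1$. Taking $\xi=\max(0,-z)$ gives the bound $(\beta/\kappa)(z_++\sqrt{\pi/2})$. Taking $\xi=-z$ gives the bound $\tau(z_++\sqrt{2/\pi})$. Hence $q^*L\le\bar\gamma z_++\sqrt{\pi/2}\,\bar\gamma$. Reversing the signs of $S$, $V$ and $Y$ gives the lower endpoint. ∎

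### A.3 Proofs for Section 4

**Lemma 1.** *Under Assumptions 2 and 6, at every $s$ where (8) is differentiable,*
$$
D(s):=E\{|\mu(s,V)-r(s)|\mid S=s\}\le 2r'(s)/k(s).
$$

*Proof.* Let $F(v\mid s)=P(V\le v\mid S=s)$, and let $dm$ be the Stieltjes measure of $m=\mu(s,\cdot)$. For $\tilde s>s$, monotonicity in the first argument gives
$$
r(\tilde s)-r(s)\ge E\{m(V)\mid S=\tilde s\}-E\{m(V)\mid S=s\}=\int\{F(v\mid s)-F(v\mid\tilde s)\}\,dm(v).
$$
The integrand is nonnegative. Divide by $\tilde s-s$, and apply Fatou's lemma and Assumption 6 to obtain
$$
r'(s)\ge k(s)\int F(v\mid s)\{1-F(v\mid s)\}\,dm(v)=\frac{k(s)}2\,E|m(V_1)-m(V_2)|,
$$
where $V_1$ and $V_2$ are independent draws from $F(\cdot\mid s)$. By Jensen's inequality, the last expectation is at least $D(s)$. ∎

**Proof of Theorem 2.** For $w$ outside a null set, the observed law of $Y$ given $(T,S,X)=w$ is
$$
P_w=G_w*\nu=\tilde G_w*\tilde\nu .
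$$
Enlarge the null set so that, outside it, the two versions (8) have the same value and the same derivative. For any two points $w$ and $w^\circ$ outside it,
$$
G_w*\tilde G_{w^\circ}*\nu*\tilde\nu=P_w*P_{w^\circ}=\tilde G_w*G_{w^\circ}*\nu*\tilde\nu .
$$
The characteristic function of $\nu*\tilde\nu$ is nonzero on an open dense set, so this factor can be cancelled. Let $\Gamma$ and $\tilde\Gamma$ be $G_{w^\circ}$ and $\tilde G_{w^\circ}$ centered at their common mean $r(w^\circ)$. Then
$$
G_w*\tilde\Gamma=\tilde G_w*\Gamma,\qquad \nu*\Gamma=\tilde\nu*\tilde\Gamma .
$$
Convolution with $\Gamma$ moves a law by at most $D(w^\circ)$ in $W_1$, and convolution with $\tilde\Gamma$ moves it by at most $\tilde D(w^\circ)$. By the triangle inequality and Lemma 1,
$$
\max\{W_1(G_w,\tilde G_w),\,W_1(\nu,\tilde\nu)\}\le D(w^\circ)+\tilde D(w^\circ)\le4r'(w^\circ)/k(w^\circ).
$$
Letting the last ratio approach $\Delta$ proves (a).

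If the strata distributions agree, $\mu_t(s,V,x)$ and $\tilde\mu_t(s,V,x)$ are nondecreasing functions of the same variable. This coupling attains $W_1$, which gives the first inequality in (b). Summing over the two arms gives the second. ∎

**Derivation of (4).** In normal scores, the derivative in Assumption 6 equals $\kappa\phi(\xi)/\{\Phi(\xi)\Phi(-\xi)\}$, where $\xi=(\rho s-v)/\sqrt{1-\rho^2}$. The square $[-|\xi|,|\xi|]^2$ contains the disc of radius $|\xi|$. Comparing their standard normal probabilities gives $\{2\Phi(\xi)-1\}^2\ge1-e^{-\xi^2/2}$, that is, $4\Phi(\xi)\Phi(-\xi)\le e^{-\xi^2/2}$. The derivative is therefore at least $\sqrt{8/\pi}\,\kappa$. ∎

**Lemma 2.** *Let $(S,V)$ be standard bivariate normal with correlation $\rho\in(0,1)$. A family of laws $(G_s)$ is generated by a surface that is nondecreasing in both arguments if and only if $\kappa s+\Phi^{-1}\{G_s(y)\}$ is nonincreasing in $s$ for every $y$. The surface is then given almost everywhere by (6).*

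*Proof.* For a nondecreasing surface, $c_y(s)=\sup\{v:\mu(s,v)\le y\}\in[-\infty,\infty]$ is nonincreasing in $s$, and
$$
\kappa s+\Phi^{-1}\{G_s(y)\}=c_y(s)/\sqrt{1-\rho^2}.\tag{12}
$$
Conversely, (6) generates $(G_s)$ and is nondecreasing in $v$. It is at most $y$ exactly when $v/\sqrt{1-\rho^2}\le\kappa s+\Phi^{-1}\{G_s(y)\}$, so the stated condition makes it nondecreasing in $s$. Uniqueness holds because a nondecreasing function of a continuously distributed variable is determined almost surely by its law. ∎

**Proof of Proposition 2.** Put $\tilde G_s=G_s*N(0,\gamma^2)$ and define $\tilde\mu$ from $\tilde G$ by (6). With errors $N(0,\sigma^2-\gamma^2)$, this model is compatible.

To verify Assumption 2 we use the Gaussian isoperimetric inequality (Borell, 1975). It states that if a Borel set has standard normal probability $\Phi(a)$, then its Euclidean $\eta$-neighborhood has probability at least $\Phi(a+\eta)$.

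Let $m_s(z)=\mu(s,\rho s+\sqrt{1-\rho^2}\,z)$ and $A_s=\{(z,e):m_s(z)+\gamma e\le y\}$. The standard normal probability of $A_s$ is $\tilde G_s(y)$. For $\eta>0$, the hypothesis gives
$$
m_{s+\eta}(z)\ge m_s(z+\kappa\eta)+c\eta\ge m_s(z+\kappa\eta)+\gamma\kappa\eta .
$$
Thus $(z,e)\in A_{s+\eta}$ implies $(z+\kappa\eta,e+\kappa\eta)\in A_s$. The set $A_s$ is closed under decreasing either coordinate, so it contains the $\kappa\eta$-neighborhood of $A_{s+\eta}$. Therefore
$$
\Phi^{-1}\{\tilde G_s(y)\}\ge\Phi^{-1}\{\tilde G_{s+\eta}(y)\}+\kappa\eta,
$$
and Lemma 2 applies.

It remains to show that the effects change. Let $b_t=\tilde\mu_t-\mu_t$ and $Z_t=\{S(1-t)-\rho S(t)\}/\sqrt{1-\rho^2}$. Given $(S(t),X)$, the variable $b_t$ has mean zero. Its second moment is at most $\gamma^2$, since the quantile coupling minimizes mean squared distance.

The law $\tilde G_s$ dominates $G_s$ in convex order and differs from it. Hence $I(a)=\int_a^1(\tilde G_s^{-1}-G_s^{-1})$ is continuous, nonnegative and not identically zero. By Fubini's theorem,
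$$
E\{b_tZ_t\mid S(t),X\}=\int I\{\Phi(z)\}\,dz>0 .
$$
It follows that $E[(b_1-b_0)\{S(1)-S(0)\}]=-\sqrt{1-\rho^2}\,\sum_tE(b_tZ_t)<0$. So $b_1-b_0$, which is the change in the principal causal effect, is not almost surely zero. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 3.** Two models in $\mathcal M$ both satisfy Assumption 6 with the constant $k_t$ belonging to the smaller of their correlations. The plateau gives $\Delta=0$. By Theorem 2(a), all compatible models share $\nu$ and, almost everywhere, $G_w$.

Condition (5) does not depend on which of these models supplies the version of $G$. Indeed, each version of $\psi(s)=\Phi^{-1}\{G_s(y)\}$ is nonincreasing. If $\psi(s)\ge\psi(\tilde s)+a(\tilde s-s)$ for all $s<\tilde s$ in a set of full measure, the inequality extends to all pairs by approaching $s$ from above and $\tilde s$ from below.

The set of $a$ satisfying (5) is closed and contains every number below any of its elements. By Lemma 2, a value $\rho\in(0,1)$ is compatible exactly when $\kappa\le\bar\kappa$, and it then yields (6).

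If principal ignorability holds, the surfaces $\mu_t=r_t$ are compatible with every $\rho$, so $\bar\rho=1$. If it fails, there are $t$ and a rational $y$ such that $0<G_{t,s,x}(y)<1$ on a set of $(s,x)$ of positive probability. For a set of $x$ of positive probability, $\psi$ is then finite at two points $s<\tilde s$. At such an $x$, monotonicity in (5) requires $a\le\{\psi(s)-\psi(\tilde s)\}/(\tilde s-s)<\infty$. Condition (5) therefore cannot hold for every integer $a$, and $\bar\rho<1$. ∎

**Proof of Theorem 4.** Suppose that $\mu(\infty,-\infty)<y<\mu(\infty,\infty)$. By continuity there are finite $v_-$, $v_+$ and $s_+$ with $\mu(\infty,v_-)<y<\mu(s_+,v_+)$. By monotonicity, $v_-\le c_y(s)\le v_+$ for all $s\ge s_+$. Dividing (12) by $s$ proves (7). The case $s\to-\infty$ is symmetric.

Now suppose that principal ignorability fails at the boundary, and take any compatible model in $\mathcal M_c$. As in Theorem 3, it has the true $\nu$ and, almost everywhere, the true $G_w$. In either model, the convex hull of the support of $G_s$ is the interval between the values of the surface at $(s,-\infty)$ and $(s,\infty)$. Thus $\tilde\mu(s,\pm\infty)=\mu(s,\pm\infty)$ for almost every $s$, and by continuity the two surfaces agree at all four corners.

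For some $t$ and a set of $x$ of positive probability, (7) or its analogue therefore applies to both models with the same $y$. Taking the limit along values of $s$ at which $G_s=\tilde G_s$ gives $\tilde\rho=\rho$. By Lemma 2 and continuity, the surfaces agree at every stratum for almost every $x$.

Conversely, suppose that $\mu_t(\infty,\cdot,x)$ and $\mu_t(-\infty,\cdot,x)$ are constant for both $t$ and almost every $x$. For $0<\tilde\rho<\rho$, define
$$
\tilde\mu(s,v)=\mu\left(s,\ \sqrt{1-\rho^2}\left\{(\kappa-\tilde\kappa)s+\frac{v}{\sqrt{1-\tilde\rho^2}}\right\}\right).
$$
This surface is nondecreasing in both arguments. At $v=\tilde\rho s+\sqrt{1-\tilde\rho^2}\,z$ it equals $\mu(s,\rho s+\sqrt{1-\rho^2}\,z)$, so under correlation $\tilde\rho$ it generates the same $G_s$.

It is continuous on $\mathbb R\times[-\infty,\infty]$. It also lies between $\mu(s,-\infty)$ and $\mu(s,\infty)$, which share a limit as $s\to\infty$ and share a limit as $s\to-\infty$. It therefore extends continuously to the closed square. With the same $\nu$, we obtain a compatible model in $\mathcal M_c$ with correlation $\tilde\rho$. ∎

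### A.5 Proofs for Section 6

**Proof of Proposition 3.** By the Vapnik–Chervonenkis inequality, a bivariate empirical distribution function based on $m$ observations has uniform error above $\varepsilon$ with probability at most $8(m+1)^2e^{-m\varepsilon^2/32}$ (Devroye, Györfi and Lugosi, 1996, Theorem 12.5). With probability at least $1-\alpha$, the error is thus at most $\varepsilon_t$ in both arms. On this event every compatible model satisfying Assumption 2 contributes to $C_n$, which proves coverage. Every contributing model is also within $2\varepsilon_t$ of the true distribution function in arm $t$.

Let $u$ be a continuity point of the upper and lower endpoint functions of both arms. Almost every $u$ has this property. Take any sequence of models with the given copula, outcomes in $[0,1]$ and Assumption 2, whose observed distribution functions converge uniformly to the true ones. It suffices to show that, in each arm, all limit points of their values $\mu_j(s^*,v^*)$ lie in the interval of Theorem 1.

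Transform the intermediates of each model to their uniform ranks, whose joint law is the fixed copula. The transformed surfaces are nondecreasing with values in $[0,1]$. Along a subsequence they converge at all rational points, and hence almost everywhere, to a nondecreasing surface $\mu$. Along a further subsequence, the joint laws of the two ranks and $Y$ converge weakly.

In the limit, the observed rank and $Y$ have their true joint law. Dominated convergence shows that $\mu$ is the conditional mean of $Y$ given the ranks. Thus $\mu$, returned to the true scale, is a compatible surface.

The ranks of $(s^*,v^*)$ converge to its true ranks. For every small $\eta>0$, monotonicity therefore gives
$$
\limsup_j\mu_j(s^*,v^*)\le\mu(s^*+\eta,v^*+\eta)\le\bar\mu(s^*+\eta,v^*+\eta).
$$
Let $\eta\downarrow0$, and argue symmetrically for the lower endpoint. ∎

**Proof of Corollary 2.** Generate $U$ by applying quantile transforms to a correlated normal pair, and the errors by applying the quantile function of $\nu$ to uniform variables. Convergence of $\vartheta$ then gives almost sure convergence of the generated data, so $\vartheta\mapsto P_\vartheta$ is weakly continuous.

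By Theorem 4, only the true parameter yields the true observed law. The complement of an open neighborhood of the true parameter is compact, so its image is a weakly compact set that omits the true law. The theorem of Schwartz (1965) states that, under the Kullback–Leibler condition, the posterior probability of every weak neighborhood of the true law tends to one almost surely. The posterior probability of that complement therefore tends to zero. ∎
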